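# Duality gaps under the Q-BCQ and the linear span of norm-attaining functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the basic constraint qualification for quasiconvex programming (the Q-BCQ), assumed at every point of a bounded feasible set in a Banach space, excludes a duality gap. We construct a separable Banach space without a copy of $c_0$ in which the linear span of the norm-attaining functionals is covered by countably many $w^*$-closed hyperplanes. In this space, a system satisfying both the Slater condition and the Q-BCQ has an infinite gap for a residual set of linear objectives. On the other hand, a Banach lattice, or a closed subspace of an order continuous Banach lattice, is free of such gaps if and only if it contains no copy of $c_0$. As consequences, we answer a question of Kadets, López, Martín and Werner, and we obtain a Read norm on a space without $c_0$.

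*Keywords:* quasiconvex programming, constraint qualification, duality gap, norm-attaining functional

## 1. Introduction

Constraint qualifications serve two purposes: they provide multipliers at a minimizer, and they make the dual value equal to the primal value. For infinite convex systems, the weakest condition of the first kind is the basic constraint qualification (the BCQ) [12]. The weakest condition for Lagrange duality with dual attainment is the Farkas–Minkowski condition [9].

Their quasiconvex counterparts are the Q-BCQ and the closed cone constraint qualification (the Q-CCCQ) of Suzuki and Kuroiwa [18, 19]. By [20, Theorem 4], the Q-BCQ at all feasible points implies the Q-CCCQ if every functional bounded above on the feasible set attains its supremum there. For a bounded feasible set this assumption means weak compactness, by James' theorem. Thus the result does not reach bounded problems which have no minimizer.

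For such problems the natural question is whether the Q-BCQ still excludes a duality gap. A necessary condition is that support functionals span the dual space, and this fails for a suitable set in every space containing $c_0$. There is reason to expect that $c_0$ is the only obstruction. Norm-attaining functionals span the dual of every space with the Radon–Nikodým property [2]. Moreover, by a theorem of Fonf [8], in a space without $c_0$ they cannot be covered by an increasing sequence of proper $w^*$-closed subspaces. The case of renormings of $L_1[0,1]$ was left open in [10, Problem 5.4].

Our main result, Theorem 2, shows that $c_0$ is not the only obstruction. We construct a space without $c_0$ whose norm-attaining functionals span a meager subspace of the dual. There the Q-BCQ and the Slater condition together allow an infinite gap on the unit ball. We also show that no such example exists in a Banach lattice without $c_0$, in a subspace without $c_0$ of an order continuous Banach lattice, or in a space with the point of continuity property. In these spaces the Q-BCQ at all feasible points gives zero duality gap for every continuous convex objective which is coercive on the feasible set, whatever the number of constraints.

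Section 2 fixes the notation and recalls the results we use. Section 3 contains the construction. Section 4 gives sufficient conditions and equivalent conditions for zero duality gap. Section 5 compares the results with earlier work on norm-attaining functionals.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. We say that $X$ *contains $c_0$* if it has a subspace isomorphic to $c_0$. For a nonempty closed convex set $A$, we write $\delta_A$, $\sigma_A$ and $N_A(x)$ for its indicator function, support function and normal cone. Its set of *support functionals* is
$$\Sigma(A)=\bigcup_{x\in A}N_A(x),$$
and $\mathrm{NA}(X)=\Sigma(B_X)$ is the set of norm-attaining functionals. The conjugate and the subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$. Conical hulls always contain $0$.

Let $Q$ be the set of lsc non-decreasing functions $k:\mathbb R\to[-\infty,\infty]$, and put $k^{-1}(0)=\sup\{s\mid k(s)\le0\}$. A family $\{(k_j,w_j)\}\subset Q\times X^*$ is a *generator* of $g$ if $g=\sup_j k_j\circ w_j$. Every lsc quasiconvex function has one [15].

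Consider a system $\{g_i(x)\le0\mid i\in I\}$ of lsc quasiconvex inequalities with an arbitrary index set and a nonempty feasible set $A$. Choose a generator for each $g_i$, and let $\{(k_t,w_t)\mid t\in T\}$ be their disjoint union. We call it a generator of the system.

**Definition 1.** [18] The system satisfies the *Q-CCCQ* with respect to this generator if
$$K=\operatorname{cone\,co}\bigcup_{t\in T}\{(w_t,\delta)\in X^*\times\mathbb R\mid k_t^{-1}(0)\le\delta\}+\{0\}\times[0,\infty)$$
is $w^*$-closed, or equivalently, if $\operatorname{epi}\sigma_A\subset K$.

**Definition 2.** [19] The system satisfies the *Q-BCQ* at $x\in A$ with respect to this generator if $N_A(x)=\operatorname{cone\,co}\{w_t\mid t\in T(x)\}$, where
$$T(x)=\{t\in T\mid k_t(\langle w_t,x\rangle)=0,\ k_t^{-1}(0)=\langle w_t,x\rangle\}.$$

Let $\Lambda$ be the set of finitely supported $\lambda:T\to[0,\infty)$ which vanish where $k_t^{-1}(0)=\infty$. For a continuous convex $f:X\to\mathbb R$, put
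$$L(x,\lambda)=f(x)+\sum_{\lambda_t>0}\lambda_t\bigl(\langle w_t,x\rangle-k_t^{-1}(0)\bigr),$$
$$\mathrm P(f)=\inf_{x\in A}f(x),\qquad \mathrm D(f)=\sup_{\lambda\in\Lambda}\inf_{x\in X}L(x,\lambda).$$
Always $\mathrm D(f)\le \mathrm P(f)$. Under the Q-CCCQ the two values agree and the supremum is attained [18]. Our starting point is the following result.

**Theorem 1.** [20, Theorem 4] *If the Q-BCQ holds at every point of $A$ and $\operatorname{dom}\sigma_A\subset\Sigma(A)$, then the Q-CCCQ holds with respect to the same generator.*

**Definition 3.** The space $X$ has *property* (Z) if $\mathrm P(f)=\mathrm D(f)$ for every continuous convex $f$, every system with a nonempty bounded feasible set, and every generator for which the Q-BCQ holds at all feasible points.

We use the following classical results.

- **Bessaga–Pełczyński** [3]. If $X$ does not contain $c_0$ and the sums $\sum_{l\le n}\pm x_l$ are uniformly bounded, then $\sum x_l$ converges. In a space with a Schauder basis, every weakly null sequence bounded away from $0$ has a subsequence equivalent to a block sequence.
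- **Brøndsted–Rockafellar** [5]. If $\varphi$ is proper, lsc and convex, and $\varphi(x)+\varphi^*(h)-\langle h,x\rangle\le\varepsilon^2$, then there are $x'$ and $h'\in\partial\varphi(x')$ with $\|x'-x\|\le\varepsilon$ and $\|h'-h\|\le\varepsilon$.
- **Komlós** [11]. If $\mu$ is a probability measure, every bounded sequence in $L_1(\mu)$ has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

Finally, $X$ has the *point of continuity property* (the PCP) if every nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter. This is strictly weaker than the Radon–Nikodým property [7].

## 3. Duality gap in a space without $c_0$

We begin with two simple limits to any extension of Theorem 1.

**Example 1.** Let $A$ be nonempty, bounded, closed and convex. For $w\in\Sigma(A)$ put $k_w(s)=s-\sigma_A(w)$, and consider the system $\{k_w\circ w\le0\mid w\in\Sigma(A)\}$. Its feasible set is $A$, by the Bishop–Phelps theorem and the continuity of $\sigma_A$. Since $T(x)=N_A(x)$, the Q-BCQ holds everywhere on $A$. A nonconstant affine function is unbounded below, so
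$$\mathrm D(-v)=-\infty<\mathrm P(-v)\qquad\text{for all } v\notin\operatorname{span}\Sigma(A).\tag{1}$$

(a) Suppose that $X$ is not reflexive. Take a separable nonreflexive closed subspace $Y$, renormed so that $Y^*$ is strictly convex, and let $A=B_Y$. James' theorem gives $v\notin\Sigma(A)$. If $(v,\sigma_A(v))\in K$, then $v$ is a finite sum of functionals $w_i\in\Sigma(A)$ with $\sum\|w_i|_Y\|\le\|v|_Y\|$. By strict convexity, some $w_i|_Y$ is a positive multiple of $v|_Y$, which is impossible. Hence the Q-CCCQ fails.

(b) Suppose that $X$ contains $c_0$, and let $A$ be the image of the usual unit ball of $c_0$. Every element of $\operatorname{span}\Sigma(A)$ restricts to a finitely supported element of $\ell_1=c_0^*$. By (1), $X$ fails (Z).

Part (a) is the reason why Definition 3 does not ask for dual attainment. The aim of this section is to show that the converse of (b) is false.

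Fix an integer $N\ge1$. We construct a space $X_N$ whose unit sphere is flat in a common direction at any $N$ given points. As in spaces of Tsirelson type, the norm is defined recursively through a norming set.

Let $c_{00}$ be the space of finitely supported real sequences on $\mathbb N=\{1,2,\dots\}$, with unit vectors $e_n$. Let $P_p$ be the restriction of a sequence to $[1,p]$. Call $z\in c_{00}$ a *test vector* if
$$z(s)\in 2^{-s-4}\mathbb Z\cap[-1,1]\qquad\text{for all } s .$$
Choose $N$-tuples $F_1,F_2,\dots$ of test vectors such that the entries of $F_n$ are supported in $[1,n-1]$, and every $N$-tuple occurs infinitely often. To do so, list all tuples with infinite repetition, and insert the zero tuple wherever the support condition fails. We write $z\in F_n$ if $z$ is an entry of $F_n$.

For $p\ge0$, let $\Pi_p$ be the partition of $\{n\mid n>p\}$ in which $n$ and $n'$ belong to the same class when $P_pF_n=P_pF_{n'}$ entry by entry. Each $\Pi_p$ is finite, and $\Pi_0=\{\mathbb N\}$. If $p\le q$, every class of $\Pi_q$ lies in a class of $\Pi_p$. For $w\in\mathbb R^{\mathbb N}$ and $z\in c_{00}$, put
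$$\rho_p(w,z)=\sum_{E\in\Pi_p}\Bigl|\sum_{s\in E}w(s)z(s)\Bigr|,\qquad \rho(w,z)=\max_{p\ge0}\rho_p(w,z).$$
These are seminorms in $w$, and they depend only on the products $w(s)z(s)$. By the triangle inequality,
$$\rho_p(w,z)\le\rho_q(w,z)\qquad\text{if } p\le q\text{ and }P_qw=0.\tag{2}$$

Put $W_0=\{0\}$. Given $W_{n-1}$, let $W_n$ consist of all $w\in[-1,1]^{\mathbb N}$ supported in $[1,n]$ such that $P_{n-1}w\in W_{n-1}$ and either $w(n)=0$ or
$$\rho(w,z)\le\tfrac12\max_{w'\in W_{n-1}}\langle w',z\rangle\qquad\text{for all } z\in F_n.$$
These sets are compact and symmetric, and $P_{n-1}W_n=W_{n-1}\subset W_n$. Define
$$W=\{w\mid P_nw\in W_n\text{ for all }n\},\qquad \|z\|=\max_{w\in W}\langle w,z\rangle\quad(z\in c_{00}).$$
For $z$ supported in $[1,n]$, this maximum can be taken over $W_n$. Hence a sequence $w\in[-1,1]^{\mathbb N}$ belongs to $W$ if and only if
$$\rho(w,z)\le\tfrac12\|z\|\qquad\text{whenever } w(n)\ne0\text{ and } z\in F_n.\tag{3}$$

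The coordinate functionals belong to $W$, so $\|z\|_\infty\le\|z\|\le\|z\|_1$. Let $X_N$ be the completion of $(c_{00},\|\cdot\|)$. Since $P_nW\subset W$, the vectors $e_n$ form a monotone Schauder basis. By density, $\|x\|=\sup_{w\in W}\langle w,x\rangle$ for all $x\in X_N$.

Call $m:\mathbb N\to[-1,1]$ *$p$-adapted* if it vanishes on $[1,p]$ and is constant on each class of $\Pi_p$. The next lemma is the reason for using $\rho$ in (3) instead of the ordinary pairing.

**Lemma 1.** *Let $w\in W$. Then:*

*(i) the pointwise product $mw$ belongs to $W$ for every $p\ge0$ and every $p$-adapted $m$;*

*(ii) $|\langle w,z\rangle|\le\rho(w,z)\le\|z\|$ for all $z\in c_{00}$.*

PROOF. If $q\ge p$, then $m$ is constant on each class of $\Pi_q$, so $\rho_q(mw,z)\le\rho_q(w,z)$. If $q<p$, then (2) gives $\rho_q(mw,z)\le\rho_p(mw,z)\le\rho_p(w,z)$. Thus $\rho(mw,z)\le\rho(w,z)$. The support of $mw$ lies in that of $w$, so (i) follows from (3).

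For (ii), note that $|\langle w,z\rangle|=\rho_0(w,z)$. Choosing a suitable sign on each class of $\Pi_p$, we get a $p$-adapted $m$ with $\rho_p(w,z)=\langle mw,z\rangle$. By (i), this is at most $\|z\|$. ∎

**Lemma 2.** *If $v_1,\dots,v_N\in\mathrm{NA}(X_N)$, then there are infinitely many $n$ such that $\langle v_i,e_n\rangle=0$ for all $i$.*

PROOF. Choose unit vectors $x_i$ with $\langle v_i,x_i\rangle=\|v_i\|$. Truncate $x_i$ with error at most $1/16$, and round its coordinates toward zero. Since $\sum_s2^{-s-4}=1/16$, we obtain a test vector $z_i$ with $\|x_i-z_i\|\le1/8$. Let $n$ be any of the infinitely many indices with $F_n=(z_1,\dots,z_N)$.

Let $w\in W$. If $w(n)=0$, then $\langle w,x_i\pm\frac14e_n\rangle\le1$. If $w(n)\ne0$, then (3) and Lemma 1 give
$$\langle w,x_i\pm\tfrac14e_n\rangle\le\rho(w,z_i)+\tfrac18+\tfrac14\le\tfrac9{16}+\tfrac38<1 .$$
Therefore $\|x_i\pm\frac14e_n\|\le1$. Since $v_i$ attains its maximum over the unit ball at $x_i$, it vanishes at $e_n$. ∎

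It remains to exclude $c_0$. We add up averages of rapidly increasing length, a device familiar from constructions such as [1]. Here the averages carry random signs. Coordinates which might violate (3) are deleted, and the others are rescaled so that every coordinate has the same expected weight.

**Lemma 3.** *The space $X_N$ does not contain $c_0$.*

PROOF. Assume that it does. By the Bessaga–Pełczyński selection principle, there are a normalized block sequence $(y_l)$ and $M<\infty$ such that
$$\Bigl\|\sum_{l\le n}\varepsilon_ly_l\Bigr\|\le M\qquad\text{for all } n\text{ and all signs }\varepsilon_l.\tag{4}$$
Choose $0=q_0<q_1<\cdots$ such that $y_l$ is supported in $(q_{l-1},q_l]$, and choose $h_l\in W$ with $\langle h_l,y_l\rangle=1$. By truncation and Lemma 1(i), we may assume that $h_l$ is supported in the same interval.

Divide the indices $l$ into consecutive finite intervals $J_1,J_2,\dots$. Put $p_i=q_{\min J_i-1}$, so that the blocks indexed by $J_i$ occupy $(p_i,p_{i+1}]$. Since $p_i$ is known before the length of $J_i$ is chosen, we can arrange that
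$$|J_i|^{1/2}\ge2^{i+1}N\,|\Pi_{p_i}|.\tag{5}$$

Now let $(\varepsilon_l)$ be independent symmetric random signs. By induction on $i$, we define a random $p_i$-adapted function $m_i$ which depends only on the signs indexed by $J_1\cup\dots\cup J_{i-1}$. We then put
$$a_i=\frac1{8|J_i|}\sum_{l\in J_i}\varepsilon_l\,m_ih_l,\qquad b_i=a_1+\dots+a_i,\qquad b_0=0 .$$
The sequence $a_i$ is supported in $(p_i,p_{i+1}]$, and Lemma 1 gives
$$\rho(a_i,z)\le\tfrac18\|z\|\qquad(z\in c_{00}).\tag{6}$$

Suppose that $m_j$ has been defined for all $j<i$. We claim that, for each fixed $z\in c_{00}$,
$$\mathbb P\bigl\{\rho(b_{i-1},z)>\tfrac14\|z\|\bigr\}\le\frac1{2N}.\tag{7}$$
We may assume $z\ne0$. Fix $p\ge0$. If $p_{j+1}\le p$, then $\rho_p(a_j,z)=0$. If $p\le p_j$, then $\rho_p(a_j,z)\le\rho_{p_j}(a_j,z)$ by (2). At most one index $j$ is in neither case, and for it we use (6). Taking the maximum over $p$, we get
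$$\rho(b_{i-1},z)\le\tfrac18\|z\|+\sum_{j<i}\rho_{p_j}(a_j,z).$$

For $E\in\Pi_{p_j}$ we have
$$\sum_{s\in E}a_j(s)z(s)=\frac1{8|J_j|}\sum_{l\in J_j}\varepsilon_lc_l,\qquad c_l=\langle 1_Em_jh_l,z\rangle .$$
The numbers $c_l$ do not depend on the signs indexed by $J_j$. Also $|c_l|\le\|z\|$, because $1_Em_j$ is $p_j$-adapted. Conditioning on the earlier signs and using the Cauchy–Schwarz inequality and (5), we obtain
$$\mathbb E\,\rho_{p_j}(a_j,z)\le\frac{|\Pi_{p_j}|\,\|z\|}{8|J_j|^{1/2}}\le\frac{2^{-j}\|z\|}{16N}.$$
Summing over $j$ and applying Markov's inequality proves (7).

For $n>p_i$, consider the event
$$G_i(n)=\bigl\{\rho(b_{i-1},z)\le\tfrac14\|P_{p_i}z\|\ \text{ for all } z\in F_n\bigr\}.$$
Since $b_{i-1}$ is supported in $[1,p_i]$, we have $\rho(b_{i-1},z)=\rho(b_{i-1},P_{p_i}z)$. Hence the event $G_i(n)$ is the same for all $n$ in one class of $\Pi_{p_i}$. Applying (7) to the $N$ vectors $P_{p_i}z$ with $z\in F_n$ gives $\mathbb P(G_i(n))\ge1/2$. Define
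$$m_i(n)=\frac{1_{G_i(n)}}{2\,\mathbb P(G_i(n))}\quad(n>p_i),\qquad m_i(n)=0\quad(n\le p_i).$$
This function takes values in $[0,1]$, is $p_i$-adapted, and depends only on the earlier signs. The induction is complete, and $\mathbb E\,m_i(n)=1/2$ for all $n>p_i$.

Next, $b_i\in W$ for every choice of signs. Indeed, its coordinates lie in $[-1,1]$. Let $b_i(n)\ne0$ and $z\in F_n$. Then $n\in(p_j,p_{j+1}]$ for some $j\le i$, and $G_j(n)$ occurs. Since $z$ is supported in $[1,n-1]$,
$$\rho(b_i,z)=\rho(b_j,z)\le\rho(b_{j-1},z)+\rho(a_j,z)\le\tfrac14\|z\|+\tfrac18\|z\| .$$
Thus (3) holds.

Finally, let $y=\sum_{j\le i}\sum_{l\in J_j}\varepsilon_ly_l$. By (4) and the disjointness of the supports,
$$M\ge\mathbb E\langle b_i,y\rangle=\sum_{j\le i}\frac1{8|J_j|}\sum_{l\in J_j}\mathbb E\langle m_jh_l,y_l\rangle=\frac i{16}.$$
This is false for large $i$. ∎

We can now prove the main result.

**Theorem 2.** *There are a separable Banach space $X$ which does not contain $c_0$ and unit vectors $u_1,u_2,\dots\in X$ with the following properties.*

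*(i) Every $v\in\operatorname{span}\mathrm{NA}(X)$ vanishes at infinitely many $u_j$.*

*(ii) The constraint $\|x\|-1\le0$, which satisfies the Slater condition, has a generator for which the Q-BCQ holds at every feasible point, while*
$$\mathrm P(-v)=-\|v\|,\qquad \mathrm D(-v)=-\infty$$
*for all $v$ in a norm dense $G_\delta$ subset of $X^*$.*

*In particular, $X$ fails* (Z).

PROOF. Let $X$ be the $\ell_2$-sum of the spaces $X_N$, $N\ge1$, and let $(u_j)$ enumerate the basis vectors of all the summands.

Suppose that $(x_l)\subset X$ is equivalent to the unit vector basis of $c_0$. For each $N$, the $N$-th components of the $x_l$ have bounded signed sums. By Lemma 3 and the Bessaga–Pełczyński theorem, these components tend to $0$. Hence a subsequence of $(x_l)$ is a summable perturbation of vectors supported on disjoint sets of summands. Its partial sums of length $n$ grow like $\sqrt n$, a contradiction. So $X$ does not contain $c_0$.

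If a functional attains its norm on $X$, the equality case of the Cauchy–Schwarz inequality shows that each of its components attains its norm. Every $v\in\operatorname{span}\mathrm{NA}(X)$ is a sum of $N$ elements of $\mathrm{NA}(X)$ for some $N$. Applying Lemma 2 to their $N$-th components gives (i).

For (ii), let $k(s)=s-1$. By the Hahn–Banach theorem,
$$\{(k,w)\mid w\in\mathrm{NA}(X),\ \|w\|=1\}$$
is a generator of $\|\cdot\|-1$. Its active elements at $x\in B_X$ are exactly the unit functionals in $N_{B_X}(x)$, so the Q-BCQ holds. As in (1), $\mathrm D(-v)=-\infty$ for $v\notin\operatorname{span}\mathrm{NA}(X)$. By (i), this applies to every $v$ with $\langle v,u_j\rangle\ne0$ for all $j$. These functionals form a dense $G_\delta$ set by Baire's theorem. ∎

The generator above consists of affine functions. Hence Theorem 2 is also a statement about infinite linear programming: the usual BCQ holds at every feasible point, but the dual with finitely supported multipliers is infeasible for a residual set of objectives.

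## 4. Sufficient conditions and equivalent conditions for zero duality gap

In this section we show that the example cannot be reproduced in two large classes of spaces. Consider the following assumption.

(H) Either $X$ has the PCP, or $X$ does not contain $c_0$ and is isomorphic to a closed subspace of an order continuous Banach lattice.

**Lemma 4.** *Under* (H), *there is a vector topology $\tau$ on $X$, weaker than the norm topology, such that:*

*(i) every nonempty bounded set has nonempty relatively $\tau$-open subsets of arbitrarily small diameter;*

*(ii) for every bounded sequence $(a_n)$, there is a $\tau$-Cauchy net $(a'_\alpha)$ with $a'_\alpha\in\operatorname{co}\{a_n\mid n\ge n_\alpha\}$ and $n_\alpha\to\infty$.*

PROOF. If $X$ has the PCP, take the weak topology. Then (i) is the definition, and (ii) follows from the $w^*$-compactness of balls in $X^{**}$.

Otherwise, after renorming, $X$ is a subspace of an order continuous Banach lattice $Y$. Let $\tau$ be generated by the subadditive functions $x\mapsto\|\,|x|\wedge u\,\|$ with $u\in Y_+$. This is the unbounded norm topology of [6].

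If (i) fails for a set $S$, there are $\varepsilon>0$ and points $y_0,y_1,\ldots\in S$ such that $d_l=y_l-y_{l-1}$ satisfies
$$\|d_l\|\ge\varepsilon,\qquad \|\,|d_l|\wedge|y_{l-1}|\,\|\le2^{-l}.$$
The lattice inequality $|a+b|\ge|a|+|b|-2(|a|\wedge|b|)$ gives
$$\sum_{l\le n}|d_l|\le|y_n|+2\sum_{l\le n}|d_l|\wedge|y_{l-1}| .$$
So the signed sums of $(d_l)$ are bounded in $X$. This contradicts the Bessaga–Pełczyński theorem.

For (ii), let $Y_0$ be the band generated by $\sum2^{-n}|a_n|$, which we may assume nonzero. It is order continuous and has a weak unit. Hence it can be identified with a continuously included ideal of $L_1(\mu)$ for a probability measure $\mu$ [13, Theorem 1.b.14]. Komlós' theorem gives $a'_n\in\operatorname{co}\{a_j\mid j\ge n\}$ converging in measure. For $u\in Y_+$, the functions $|a'_n-a'_m|\wedge u$ tend to $0$ in measure as $n,m\to\infty$, and they are dominated by the band projection of $u$ onto $Y_0$. By order continuity they tend to $0$ in norm. ∎

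The next proof uses the idea that a point of continuity of the closure of a sum belongs to the sum itself. Points of continuity were used in a related way by Borwein, Jiménez-Sevilla and Moreno [4] to exclude antiproximinal norms.

**Lemma 5.** *Assume* (H). *Let $\varphi$ be proper, lsc and convex, with $\varphi\ge c\|\cdot\|-C$ for some $c>0$ and $C\in\mathbb R$. Then for every $r>0$ there are $a,b\in X$ and $h\in X^*$ such that*
$$\|h\|<r,\qquad h\in\partial\varphi(a),\qquad -h\in\partial\varphi(b).$$

PROOF. We may assume $r\le c/2$. Let $\psi$ be the lsc hull of
$$y\mapsto\inf\{\varphi(a)+\varphi(b)\mid a-b=y\}.$$
Then $\psi$ is convex, $\psi\ge c\|\cdot\|-2C$, $\psi(0)<\infty$, and $\psi^*(h)=\varphi^*(h)+\varphi^*(-h)$. For $0<s\le r$, put
$$E_s=\{y\mid \text{there is } h\in\partial\psi(y)\text{ with }\|h\|<s\}.$$
This set is nonempty by the Brøndsted–Rockafellar theorem. It is bounded, since $\psi(0)\ge\psi(y)-r\|y\|$ on it.

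Let $\tau$ be as in Lemma 4, and put $U_0=X$ and $s_0=r$. Suppose that $U_{n-1}$ is $\tau$-open and meets $E_{s_{n-1}}$. Choose a $\tau$-open $U$ such that $U\cap U_{n-1}\cap E_{s_{n-1}}$ is nonempty and has diameter at most $1/n$. Take a point $y_n$ of this set, a functional $h_n\in\partial\psi(y_n)$, and a number $s_n$ with $\|h_n\|<s_n<s_{n-1}$. Then choose a $\tau$-open $U_n\ni y_n$ whose $\tau$-closure lies in $U\cap U_{n-1}$.

The sequence $(y_n)$ is norm Cauchy, and its limit $y$ belongs to every $U_n$. Let $h$ be a $w^*$-cluster point of $(h_n)$. Then $h\in\partial\psi(y)$, and $\|h\|<s_n$ for all $n$.

We claim that, for any net $(z_\alpha)$,
$$z_\alpha\xrightarrow{\ \tau\ }y\ \text{ and }\ \psi(z_\alpha)+\psi^*(h)-\langle h,z_\alpha\rangle\to0\quad\Longrightarrow\quad\|z_\alpha-y\|\to0.\tag{8}$$
Indeed, the Brøndsted–Rockafellar theorem gives $z'_\alpha$ and $h'_\alpha\in\partial\psi(z'_\alpha)$ with $\|z'_\alpha-z_\alpha\|\to0$ and $\|h'_\alpha-h\|\to0$. For each $n$, the points $z'_\alpha$ eventually lie in $U_n\cap E_{s_{n-1}}$. This set contains $y$ and has diameter at most $1/n$, which proves (8).

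Consider the nonnegative lsc convex functions
$$\gamma_\pm(x)=\varphi(x)+\varphi^*(\pm h)\mp\langle h,x\rangle .$$
Choose $a_n,b_n$ with $a_n-b_n\to y$ and $\varphi(a_n)+\varphi(b_n)\to\psi(y)$. These sequences are bounded. Since $h\in\partial\psi(y)$, we have $\gamma_+(a_n)+\gamma_-(b_n)\to0$.

Take $(a'_\alpha)$ from Lemma 4(ii), and form $b'_\alpha$ from $(b_n)$ with the same coefficients. Then $a'_\alpha-b'_\alpha\to y$ in norm, and $\gamma_+(a'_\alpha)+\gamma_-(b'_\alpha)\to0$. The net
$$z_{\alpha\beta}=a'_\alpha-b'_\beta=(a'_\alpha-a'_\beta)+(a'_\beta-b'_\beta)$$
is $\tau$-convergent to $y$, and
$$0\le\psi(z_{\alpha\beta})+\psi^*(h)-\langle h,z_{\alpha\beta}\rangle\le\gamma_+(a'_\alpha)+\gamma_-(b'_\beta)\to0 .$$
By (8), it converges in norm. Hence $(a'_\alpha)$ and $(b'_\alpha)$ are norm Cauchy. Their limits $a$ and $b$ satisfy $\gamma_+(a)=\gamma_-(b)=0$, which is the assertion. ∎

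**Theorem 3.** *Assume* (H).

*(i) Let a system with nonempty feasible set $A$ satisfy the Q-BCQ at every point of $A$ with respect to a given generator. Let $f$ be continuous and convex, with $f\ge c\|\cdot\|-C$ on $A$ for some $c>0$ and $C\in\mathbb R$. Then $\mathrm P(f)=\mathrm D(f)$. In particular, $X$ has* (Z).

*(ii) If $A$ is nonempty, bounded, closed and convex, then every $v\in X^*$ is the midpoint of two elements of $\Sigma(A)$, which can be taken arbitrarily close to $v$.*

PROOF. For (i), apply Lemma 5 to $\varphi=f+\delta_A$. We obtain $h$ with $\|h\|<r$ and points $x_\pm\in A$ such that
$$\pm h\in\partial\varphi(x_\pm)=\partial f(x_\pm)+N_A(x_\pm).$$
The sum rule holds because $f$ is continuous. By the Q-BCQ, there are $\lambda^\pm\in\Lambda$ supported in $T(x_\pm)$ such that $\pm h$ is a subgradient of $L(\cdot,\lambda^\pm)$ at $x_\pm$. Since $L(x_\pm,\lambda^\pm)=f(x_\pm)$, for all $x\in X$ we have
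$$L(x,\lambda^\pm)\ge f(x_\pm)\pm\langle h,x-x_\pm\rangle=\pm\langle h,x\rangle-\varphi^*(\pm h).$$
Averaging the two multipliers gives
$$\mathrm D(f)\ge-\tfrac12\bigl(\varphi^*(h)+\varphi^*(-h)\bigr).$$
The function $\varphi^*$ is bounded above near $0$, hence continuous there. Letting $r\to0$, we obtain $\mathrm D(f)\ge-\varphi^*(0)=\mathrm P(f)$. If $A$ is bounded, the growth condition holds because $f$ has a continuous affine minorant.

For (ii), apply Lemma 5 to $\delta_A-v$. Then $v+h$ and $v-h$ belong to $\Sigma(A)$. ∎

**Corollary 1.** *Let $X$ be a Banach lattice, or a closed subspace of an order continuous Banach lattice. Then the following statements are equivalent:*

*(i) $X$ has* (Z);

*(ii) $\operatorname{span}\Sigma(A)=X^*$ for every nonempty bounded closed convex set $A$;*

*(iii) $\Sigma(A)+\Sigma(A)=X^*$ for every such $A$;*

*(iv) $X$ does not contain $c_0$.*

PROOF. A Banach lattice without $c_0$ is order continuous [13, Sections 1.a and 1.c]. Thus (iv) implies (i) and (iii) by Theorem 3. Clearly (iii) implies (ii). By Example 1, (i) implies (ii), and (ii) implies (iv). ∎

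## 5. Comparisons with results on norm-attaining functionals

Fonf proved that, if $X$ does not contain $c_0$, then a subset of the dual unit sphere on which every vector attains its norm cannot be an increasing countable union of non-norming sets ([8]; see also [14, Theorem 5.2]). Theorem 2 shows that the word "increasing" cannot be omitted. In our space even $\operatorname{span}\mathrm{NA}(X)$ lies in the union of the hyperplanes $\{v\mid\langle v,u_j\rangle=0\}$.

Following Kadets, López, Martín and Werner [10], call a subspace $V\subset X^*$ *$w^*$-modest* if $V\cap R=\{0\}$ for some separable $w^*$-dense operator range $R\subset X^*$. Here an operator range is the image of a Banach space under a bounded linear operator. They asked whether every space which has a $w^*$-separable dual and fails the Radon–Nikodým property can be renormed so that $\operatorname{span}\mathrm{NA}(X)$ is $w^*$-modest. They singled out $L_1[0,1]$ as an unknown case [10, Problem 5.4]. The answer is negative.

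**Corollary 2.** *For every equivalent norm on $L_1[0,1]$, every continuous linear functional is a sum of two norm-attaining functionals.*

PROOF. The space $L_1[0,1]$ is a Banach lattice without $c_0$. Apply Corollary 1 to the new unit ball. ∎

A norm is a *Read norm* if its set of norm-attaining functionals contains no two-dimensional subspace. The first example was Read's renorming of $c_0$ [16, 17]. In [10] it is proved that $X$ has an equivalent Read norm whenever $\operatorname{span}\mathrm{NA}(X)$ is $w^*$-modest, and this criterion is applied to spaces containing $c_0$. Our construction shows that $c_0$ is not needed.

**Corollary 3.** *There is an infinite-dimensional separable Banach space which does not contain $c_0$ and has a Read norm.*

PROOF. Let $X$ and $(u_j)$ be as in the proof of Theorem 2. The corresponding coordinate functionals $u_j^*$ have norm one and separate points. For $\xi=(\xi_n)_{n\ge0}\in\ell_1$, put
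$$\hat\xi(s)=\sum_{n\ge0}\xi_ns^n,\qquad S\xi=\sum_{j\ge1}2^{-j}\,\hat\xi(2^{-j})\,u_j^* .$$
Then $S:\ell_1\to X^*$ is bounded. If $S\xi\in\operatorname{span}\mathrm{NA}(X)$, Theorem 2(i) shows that the analytic function $\hat\xi$ vanishes at infinitely many points $2^{-j}$. Hence $\xi=0$. So $S$ is injective, and its range meets $\operatorname{span}\mathrm{NA}(X)$ only at $0$.

Suppose that $x\in X$ annihilates the range of $S$. Consider the finite signed measure on $[0,1]$ with mass $2^{-j}\langle u_j^*,x\rangle$ at each point $2^{-j}$. All its moments vanish, so it is zero, and therefore $x=0$. Thus the range of $S$ is $w^*$-dense, and the criterion of [10] applies. ∎

Property (Z) therefore lies strictly between the PCP and the absence of $c_0$. The space $L_1[0,1]$ has (Z) but not the PCP, and the space of Theorem 2 contains no $c_0$ but fails (Z). Corollary 1 characterizes (Z) in the two classes named there. We have not obtained a characterization valid for all Banach spaces.
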